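# Competing with the Best Subset: Tight Approximation Bounds for Rank-Preserving Dataset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A small benchmark is useful when it reproduces the mean ranks that models would obtain on a large one. Existing selection strategies are compared with each other and with random sampling. Their distance from the best possible subset is unknown.

We determine how close an efficient method can get, for squared rank error under the Gaussian process model of Gusev and Zaytsev. Suppose there are $M$ models and the datasets are nonnegatively correlated. For every integer $\beta\ge40$, we give a deterministic polynomial-time algorithm that selects and weights at most $\beta k$ datasets. Its error is at most $1+O(M^{2/3}/\beta)$ times that of the best $k$-subset. The factor is independent of $k$, the number of datasets, the feature dimension and the conditioning of the kernel. Conversely, achieving a factor $cM^{2/3}/\beta$ is NP-hard for an absolute constant $c>0$.

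The method of aggregation therefore determines the difficulty of selection. Near-optimal error costs a constant factor in size for pairwise win rates and a factor $\Theta(M^{2/3})$ for mean ranks. For mean scores, no constant factor suffices unless P = NP.

## 1 Introduction

Models are commonly compared by ranking them on each dataset and averaging the ranks. When the collection is too expensive to run in full, a few datasets must be chosen before the models are evaluated. Gusev and Zaytsev [1] formulate this as an optimization problem: find $k$ datasets whose mean-rank vector is closest to that of the whole benchmark. In their experiments, geometric strategies clearly improve on random sampling in two domains and offer little in a third.

Such comparisons leave a basic ambiguity. When a strategy fails to beat random sampling, there may be no good subset, or the strategy may have missed one. Coverage bounds cannot separate these cases, because they do not refer to the optimum.

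This leads to the question we study: **how close to the best rank-preserving subset can an efficient method come on every benchmark?**

We make three contributions.

- **An algorithm that competes with the best subset.** With $O(M^{2/3}k/\varepsilon)$ datasets and positive weights, it comes within a factor $1+\varepsilon$ of the best $k$-subset. There is no additive error and no logarithmic loss.
- **A matching hardness result.** The trade-off between size and error is optimal up to constants, including the exponent $2/3$.
- **A separation between aggregation methods.** Win rates, mean ranks and mean scores have different approximability. The result for win rates also gives a $(1+\varepsilon)$ guarantee with $O(k/\varepsilon)$ points for energy-distance subsampling in any dimension.

## 2 Related Work

The theory in [1] bounds the prediction and sign errors of Gaussian process posterior means after farthest-first selection. It does not bound the error of the subset's mean ranks. Procaccia et al. [2] give worst-case subset sizes for additive accuracy when all rankings are already known. Smola [3] selects benchmarks under a Gaussian model, with a constant-factor guarantee for a facility-location surrogate and a data-dependent guarantee for explained variance.

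Our objective is a kernel quadrature error. Kernel thinning [4] and recombination [5] give absolute bounds on such errors. For the energy distance, which underlies support points [6], sharp rates are known for Ahlfors regular measures [7]. Khanna et al. [8] compare greedy quadrature with the best $k$-point rule, with an additive error and a restricted condition number. Exact minimization of kernel discrepancies is NP-hard [9], and general sparse regression is hard even with extra variables [10]. Our hardness result for scores is in the spirit of [10]. We know of no earlier matching bounds for ranks.

Several ideas in our proofs have precedents. Schur products give quadrature lower bounds in [11], and power series of distance kernels give discrepancy lower bounds in [12]. The link between squared kernels and low-rank approximation appears in [13]. Our fine-to-coarse choice of anchors resembles the method of Mettu and Plaxton [14], and our rounding is a walk of Beck–Fiala type [15]. The main new step is to construct one subspace of dimension $O(k)$ that is close to every accurate $k$-subset.

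## 3 Problem Definition

**Benchmark setting.** Let $\mathcal D$ contain $n$ datasets. As in the theoretical part of [1], the performances $f_1,\dots,f_M$ of $M\ge2$ models are independent centered Gaussian processes on $\mathcal D$. They have unit variance and a known correlation matrix $\rho$, which includes any observation noise. Let $r_x(m)$ be the rank of model $m$ on dataset $x$. Increasing transformations of the scores on each dataset leave these ranks unchanged.

We assume that, for some $\alpha\in(0,1]$,

$$\rho\succeq\alpha\rho^+\quad\text{for a correlation matrix }\rho^+\text{ with nonnegative entries}.\tag{1}$$

This holds with $\alpha=1$ whenever $\rho$ has nonnegative entries. Examples are Gaussian kernels, Matérn kernels and cosine similarity of nonnegative features. Negative correlations are also allowed if a share $\alpha$ of the variance is a general model ability, since then $\rho^+=\mathbf 1\mathbf 1^\top$ works. The algorithm needs neither $\rho^+$ nor $\alpha$.

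**Rank preservation.** Let $\mu$ be the uniform probability vector on $\mathcal D$. For $w\in\mathbb R^{\mathcal D}$, define

$$R_w(m)=\frac{M+1}2+\sum_xw_x\Big(r_x(m)-\frac{M+1}2\Big),\qquad \mathrm{Err}(w)=\mathbb E\,\frac1M\sum_m\big(R_w(m)-R_\mu(m)\big)^2 .$$

For a probability vector, $R_w$ is the usual weighted mean rank. The error of the best subset is

$$\mathrm{OPT}_k=\min_{|S|=k}\mathrm{Err}(\mathbf 1_S/k).$$

The expected rank MAE is at most $\sqrt{\mathrm{Err}(w)}$. By Markov's inequality, the expected fraction of model pairs that are misordered despite a true mean-rank gap of at least $g$ is at most $4\,\mathrm{Err}(w)/g^2$.

A **$(\beta,\gamma)$-approximation**, for $\beta,\gamma\ge1$, returns $w$ with at most $\beta k$ nonzero entries and $\mathrm{Err}(w)\le\gamma\,\mathrm{OPT}_k$.

**The rank kernel.** Functions act on matrices entrywise, and $\circ$ is the entrywise product. Put

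$$a(z)=\tfrac2\pi\arcsin z,\qquad b(z)=3a(z/2),\qquad\lambda=\tfrac3{M+1},\qquad\kappa=\lambda a+(1-\lambda)b,\qquad K=\kappa(\rho).$$

The centered rank of $m$ on $x$ is $\frac12\sum_{m'\ne m}\operatorname{sign}(f_{m'}(x)-f_m(x))$. Score differences on $x$ and $y$ have correlation $\rho_{xy}$ for the same opponent and $\rho_{xy}/2$ for different opponents. The signs of Gaussians with correlation $z$ have covariance $a(z)$. Hence

$$\mathrm{Err}(w)=\frac{M^2-1}{12}E(w),\qquad E(w)=(w-\mu)^\top K(w-\mu).\tag{2}$$

## 4 Dataset selection strategy

For a positive semidefinite matrix $\Gamma$, let $C_\Gamma(x,y\mid T)$ be the Gaussian posterior covariance after observing $T\subseteq\mathcal D$. Write $v_\Gamma(x\mid T)=C_\Gamma(x,x\mid T)$.

First merge datasets with correlation one, adding their $\mu$-masses. If at most $k$ remain, return $\mu$. Otherwise let $\Delta=1-\max_{x\ne y}|\rho_{xy}|$. This is positive because (1) gives $\rho_{xy}\ge\alpha-1$. Choose vectors $\phi_x$ and $g_x$ with Gram matrices $K$ and $\rho$, respectively, and set

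$$Z(w)=\sum_xw_x\,\phi_x(g_x\otimes\phi_x)^\top .$$

**Algorithm 1: Anchor, relax and round.** The inputs are $\rho$, $M$ and integers $k,\ell\ge1$.

1. *Anchors.* Start with $T=\emptyset$, and let $N_0$ be the least power of two with $N_0\ge\ln(2n)/\Delta$. For $N=N_0,N_0/2,\dots,1$, put $\Gamma=a(\rho)^{\circ N}$. While some $x$ satisfies
$$\sum_y\mu_yC_\Gamma(x,y\mid T)^2>\frac{v_\Gamma(x\mid T)}{4k},$$
add it to $T$.
2. *Subspace.* Let $L$ be spanned by $\{\phi_x:x\in T\}$ and the top $k$ left singular vectors of $Z(\mu)$. Let $P$ project onto $L^\perp$. Define
$$p(x)=\|P\phi_x\|^2,\qquad B(w)=\sum_xw_x\sqrt{p(x)}.$$
3. *Relaxation.* Minimize the convex quadratic $E(w)+2B(w)^2/\ell$ over probability vectors.
4. *Rounding.* Sparsify the minimizer by the procedure of Lemma 6.

### 4.1 Why the strategy is optimal

**Theorem 1 (Approximation).** *Under (1), Algorithm 1 returns a probability vector $w$ supported on at most $20k+\ell$ datasets, with*

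$$\mathrm{Err}(w)\le\Big(1+C\,\frac{M^{2/3}k}{\alpha\ell}\Big)\mathrm{OPT}_k .$$

*Here $C$ is an absolute constant. In exact real arithmetic, the running time is polynomial in $n$, $\log M$ and $\log(1/\Delta)$.*

**Theorem 2 (Hardness).** *There is an absolute constant $c>0$ with the following property. Fix $M$ and $\beta,\gamma\ge1$ with $\beta\gamma\le cM^{2/3}$. Unless P = NP, no polynomial-time $(\beta,\gamma)$-approximation exists. This holds even if all correlations are at least $1/2$ and arbitrary real weights are allowed.*

*For the mean-score error $(w-\mu)^\top\rho(w-\mu)$, the same conclusion holds for all constants $\beta,\gamma\ge1$.*

For nonnegative correlations and integer $\beta\ge40$, take $\ell=(\beta-20)k$. The two theorems show that the best polynomial-time error ratio is

$$\Theta\big(1+M^{2/3}/\beta\big).$$

**Win rates.** The win rate of one model against another is an affine function of its mean rank within that pair. Theorem 1 with $M=2$ therefore applies to any number of models. One weighted set of $O(k/(\alpha\varepsilon))$ datasets estimates every pairwise win rate with mean squared error within $1+\varepsilon$ of the best $k$-subset.

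**Comparison with farthest-first.** The cosine rule analyzed in [1] has no finite ratio, even with optimal weights. For orthonormal $e_0,\dots,e_s$, take $n-s$ datasets with feature $e_0$ and $s$ outliers with features $(e_0+e_i)/\sqrt2$. For large $n$, the first $s$ choices are the outliers. Any weighting of them has

$$E\ge(1-s/n)^2\,v_K(e_0\mid\text{outliers}),$$

which stays bounded away from zero as $n\to\infty$. In contrast, $k$ copies of $e_0$ have $E\le(2s/n)^2$.

**Theoretical results summary.** The exponent has a simple informal explanation. A dataset with residual variance $p$ costs about $p$ in the rounding step. Because ranks are nonlinear, a competing subset also pays for that residual. It pays about $p^2$ through products in the rank kernel, and about $\min(p,\sqrt p/M)$ through the discontinuity of pairwise comparisons. The ratio of our cost to these payments is largest at $p=M^{-2/3}$. The hard instances have exactly this residual variance.

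## 5 Conclusions and discussion

Theorems 1 and 2 determine, up to constants, how additional datasets trade against rank error for efficient selection methods. The relaxation also supplies a certificate. Its value, divided by the factor in Theorem 1, is a lower bound on $E$ for every $k$-subset.

The results have several limits. They concern squared error under a known Gaussian prior satisfying (1). The algorithm uses weights and more than $k$ datasets, so it does not settle the best ratio for exactly $k$ unweighted datasets, although Theorem 2 applies there. The proofs give $C=3\cdot10^6$ and $c=1/40000$. These constants establish the scaling law but give no useful numerical guarantee for a benchmark with a hundred datasets.

## References

[1] R. Gusev, A. Zaytsev. Benchmarking on tasks that matter: Dataset selection for preserving model rankings. KDD 2026. arXiv:2606.27997.

[2] A. Procaccia, B. Schiffer, S. Wang, S. Zhang. Metritocracy: Representative metrics for lite benchmarks. arXiv:2506.09813.

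[3] A. Smola. Submodular benchmark selection. arXiv:2605.02209.

[4] R. Dwivedi, L. Mackey. Kernel thinning. arXiv:2105.05842.

[5] S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. NeurIPS 2022.

[6] S. Mak, V. R. Joseph. Support points. Annals of Statistics, 2018.

[7] F. Colasanto, M. Focardi, M. Fornasier, F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

[8] R. Khanna, L. Hodgkinson, M. Mahoney. Geometric rates of convergence for kernel-based sampling algorithms. arXiv:1907.08410.

[9] N. Kirk. A Bayesian approach to low-discrepancy subset selection. arXiv:2602.14607.

[10] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT 2015.

[11] A. Hinrichs, D. Krieg, E. Novak, J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. arXiv:2004.00274.

[12] D. Bilyk, J. Brauchart. On the lower bounds for the spherical cap discrepancy. arXiv:2502.15984.

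[13] B. Gauthier, J. Suykens. Optimal quadrature-sparsification for integral operator approximation. SIAM J. Sci. Comput., 2018.

[14] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[15] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.

[16] J. Håstad. Some optimal inapproximability results. J. ACM, 2001.

[17] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

## A Proofs of the statements in Section 4.1

### A.1 Notation and preliminary remarks

Put $A=\lceil M^{2/3}\rceil$. Then

$$A\le\min(M,2M^{2/3}),\qquad 1/\lambda\le A^{3/2}/2,\qquad\lambda\sqrt A\le3/2 .$$

A *$k$-rule* is a probability vector whose nonzero entries are at least $1/k$. It has at most $k$ nonzero entries. Every uniformly weighted $k$-subset remains a $k$-rule after duplicates are merged. We prove Theorem 1 against all $k$-rules.

We repeatedly use the Schur product theorem: if $0\preceq X\preceq X'$ and $0\preceq Y\preceq Y'$, then $0\preceq X\circ Y\preceq X'\circ Y'$. For power series, $F\ll G$ means coefficientwise inequality, and it implies $F(\rho)\preceq G(\rho)$.

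The series $a$, $b$ and $\kappa$ are generating functions of probability distributions on the positive odd integers. For $j=2i+1$,

$$a_j=\frac{2}{\pi j}\binom{2i}{i}4^{-i}\ge\frac{2}{\pi j\sqrt{2j}}\ge\frac25j^{-3/2}.\tag{3}$$

Let $J_0=\ln(2n)/\Delta$. For $j\ge J_0$, Gershgorin's theorem gives $\rho^{\circ j}\succeq I/2$. Since $|a(z)|\le|z|$ on $[-1,1]$, it also gives $a(\rho)^{\circ N_0}\succeq I/2$. Summing over odd $j\ge J_0$ and using (3),

$$K/\lambda\succeq a(\rho)\succeq\tfrac15(J_0+2)^{-1/2}I.\tag{4}$$

In particular, the vectors $\phi_x$ are linearly independent.

The variance $v_\Gamma(x\mid T)$ is the minimum of $(e_x-u)^\top\Gamma(e_x-u)$ over $u$ supported on $T$. It is therefore nonincreasing in $T$, and monotone and homogeneous in $\Gamma$. The posterior covariance $C$ satisfies $0\preceq C\preceq\Gamma$ and has zero rows on $T$.

### A.2 Preliminary lemmas

**Lemma 1 (Variance under composition).** *Let $\Gamma$ be a correlation matrix, and let $F$ have nonnegative summable coefficients. Then*

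$$v_{F(\Gamma)}(x\mid T)\ge F(1)-F\big(1-v_\Gamma(x\mid T)\big).$$

*Proof.* Let $C$ be the posterior covariance of $\Gamma$. The matrix $X=F(\Gamma)-F(\Gamma-C)$ has zero rows on $T$, and $X\preceq F(\Gamma)$. For $u$ supported on $T$, it follows that $(e_x-u)^\top F(\Gamma)(e_x-u)\ge X_{xx}$. ∎

**Lemma 2 (Products of rank kernels).** *For all $N,j\ge1$,*

$$[z^j]\,a^N\le2Nj^{-3/2},\qquad za^{2N}\ll20N\,a,\qquad z\kappa^2\ll120\,\kappa .$$

*Proof.* The first bound is trivial for $j<N$, so assume $j\ge N$. The function $a$ is analytic off $(-\infty,-1]\cup[1,\infty)$ and grows logarithmically. At $x=\cosh s>1$, its boundary values are $1\pm iy$ with $y=2s/\pi$. Since $y^2\le s^2/2\le x-1$,

$$|\operatorname{Im}(1+iy)^N|\le Ny\,|1+iy|^{N-1}\le N(x-1)^{1/2}x^{(j-1)/2}.$$

Deform Cauchy's integral onto the two cuts, whose contributions have equal modulus by parity. Substituting $x=e^u$ and using $1-e^{-u}\le u$ gives

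$$[z^j]a^N\le\frac{2N}\pi\int_1^\infty(x-1)^{1/2}x^{-(j+3)/2}\,dx\le\frac{2N}\pi\int_0^\infty u^{1/2}e^{-ju/2}\,du=\sqrt{8/\pi}\,Nj^{-3/2}.$$

The series $za^{2N}$ contains only odd powers $j\ge3$. Its coefficients are at most $4N(j-1)^{-3/2}\le8Nj^{-3/2}$. The second bound follows from (3).

Finally, $b\ll\frac32a$, and $zb^2=18\,(z/2)\,a(z/2)^2\ll120\,b$. Therefore

$$z\kappa^2\ll20\big(\lambda^2+3\lambda(1-\lambda)\big)a+120(1-\lambda)^2b\ll120\,\kappa.\qquad∎$$

**Lemma 3 (Mean ranks versus pairwise comparisons).** *For all $x$ and $T$,*

$$\min\{v_K(x\mid T),\,1/A\}\le400\,A^{-1/2}\,v_{a(\rho)}(x\mid T).$$

*Proof.* Let $F(z)=\sum_{N\le A,\ N\text{ odd}}z^N$. We first show that

$$F(\kappa(z))\ll50A^{3/2}a(z).\tag{5}$$

Consider a random walk $S_N$ with independent steps. Each step is *heavy* with probability $\lambda$ and then has law $(a_j)$. Otherwise it is *light* and has law $(b_j)$. The $j$th coefficient on the left of (5) is $\sum_N\mathbb P(S_N=j)$, summed over odd $N\le A$. It vanishes for even $j$.

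Let $Y_N$ be the sum of the light steps up to time $N$. We have

$$\sum_jj^{3/2}b_j\le6\sum_{j\text{ odd}}2^{-j}=4,$$

so $\mathbb EY_A^{3/2}\le4A^{3/2}$ by Minkowski's inequality. The walk is strictly increasing, so the events $\{S_N=j\}$ are disjoint for different $N$. Hence

$$\sum_N\mathbb P(S_N=j,\ Y_N\ge j/2)\le\mathbb P(Y_A\ge j/2)\le4A^{3/2}(2/j)^{3/2}.$$

Next condition on the types of the steps and on the light steps. Suppose that $Y_N<j/2$ and that there are $h$ heavy steps. By Lemma 2, the probability of $S_N=j$ is at most $2h(2/j)^{3/2}$. Since $\mathbb Eh=\lambda N$,

$$\sum_N\mathbb P(S_N=j,\ Y_N<j/2)\le2\lambda A^2(2/j)^{3/2}\le3A^{3/2}(2/j)^{3/2}.$$

The two contributions total at most $20A^{3/2}j^{-3/2}$. With (3), this proves (5).

Now let $q=\min\{v_K(x\mid T),1/A\}$. Since $Nq\le1$ for $N\le A$, inequality (5) and Lemma 1 give

$$50A^{3/2}v_{a(\rho)}(x\mid T)\ge v_{F(K)}(x\mid T)\ge\sum_N\big(1-(1-q)^N\big)\ge\frac q2\sum_NN\ge\frac{A^2q}8.\qquad∎$$

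**Lemma 4 (The anchors are close to every accurate rule).** *Step 1 selects at most $4k$ anchors. For every $k$-rule $\nu$, the final set $T$ satisfies*

$$\sum_x\nu_x\sqrt{v_{a(\rho)}(x\mid T)}\le2\sqrt W,\qquad W=\frac{640\,kE(\nu)}{\alpha\lambda}.$$

*Proof.* Consider the potential $\sum_y\mu_yv_\Gamma(y\mid T)$, which starts at one and is nonnegative. Adding $x$ lowers it by

$$\sum_y\mu_y\,\frac{C_\Gamma(x,y\mid T)^2}{v_\Gamma(x\mid T)}>\frac1{4k}.$$

Halving $N$ cannot raise it, by Lemma 1 with $F(z)=z^2$. Thus there are at most $4k$ additions over all scales together.

Fix a scale $N$. Let $C$ and $v$ be the posterior covariance and variance of $\Gamma=a(\rho)^{\circ N}$ at the end of that scale. Define

$$J_N=\{x:\nu_x>0,\ v(x)\ge1/2\},\qquad h=\nu\,\mathbf 1_{J_N},\qquad Q=\rho^+\circ C\circ C,\qquad q=h^\top Qh.$$

The matrix $Q$ is positive semidefinite, and $0\le Q_{xy}\le C_{xy}^2$. Consequently

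$$h^\top Q\nu\ge q\ge\sum_{x\in J_N}\nu_x^2v(x)^2.$$

On $J_N$ we have $\nu_xv(x)\ge1/(2k)$. The stopping rule therefore gives

$$h^\top Q\mu\le\sum_{x\in J_N}\frac{\nu_xv(x)}{4k}\le\frac12\sum_{x\in J_N}\nu_x^2v(x)^2\le\frac q2.$$

Put $\sigma=\nu-\mu$. Then $q/2\le h^\top Q\sigma$, and Cauchy–Schwarz gives $q\le4\sigma^\top Q\sigma$. By (1) and Lemma 2,

$$\alpha Q\preceq\rho\circ\Gamma\circ\Gamma\preceq20N\,a(\rho)\preceq(20N/\lambda)K.$$

It follows that

$$\nu(J_N)\le k\sum_{x\in J_N}\nu_x^2\le4kq\le NW/2.\tag{6}$$

For $u\in(0,1]$, choose a power of two $N$ with $1/u\le N<2/u$. Suppose that $\nu_x>0$ and that $v_{a(\rho)}(x\mid T)\ge u$ for the final $T$. The same inequality then holds for all earlier anchor sets.

- If $N\le N_0$, Lemma 1 gives $v(x)\ge1-(1-1/N)^N\ge1/2$ at scale $N$. Thus $x\in J_N$.
- If $N>N_0$, we use $x\notin T$ and $a(\rho)^{\circ N_0}\succeq I/2$ to conclude that $x\in J_{N_0}$.

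In both cases (6) gives $\nu\{x:v_{a(\rho)}(x\mid T)\ge u\}\le W/u$. The sum in the lemma is therefore at most $\int_0^\infty\min(1,W/s^2)\,ds=2\sqrt W$. ∎

**Lemma 5 (The spectral step).** *For every $k$-rule $\nu$,*

$$\sum_x\nu_xp(x)^2\le480\,kE(\nu)/\alpha .$$

*Proof.* Put $\sigma=\nu-\mu$. By Lemma 2,

$$\|Z(\sigma)\|_F^2=\sigma^\top(\rho\circ K\circ K)\sigma\le120E(\nu).$$

The matrix $Z(\nu)$ has rank at most $k$, and $L$ contains the top $k$ left singular vectors of $Z(\mu)$. The Eckart–Young theorem gives $\|PZ(\mu)\|_F\le\|Z(\sigma)\|_F$. By the triangle inequality, $\|PZ(\nu)\|_F^2\le480E(\nu)$.

Let $C\preceq K$ be the Gram matrix of the vectors $P\phi_x$. Then

$$\|PZ(\nu)\|_F^2=\nu^\top(C\circ\rho\circ K)\nu\ge\alpha\,\nu^\top(C\circ\rho^+\circ C)\nu\ge\alpha\sum_x\nu_x^2p(x)^2.$$

The last step drops nonnegative off-diagonal terms. The claim follows from $\nu_x\le k\nu_x^2$. ∎

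**Lemma 6 (Rounding).** *Given a probability vector $w$, one can compute a probability vector $w'$ with at most $3\dim L+\ell+5$ nonzero entries and*

$$E(w')\le E(w)+2B(w)^2/\ell .$$

*Proof.* Put $B=B(w)$ and $\xi_x=w_x\sqrt{p(x)}$. Call $x$ *free* if $0<\xi_x<B/\ell$, and let $\mathcal F$ be the free set. We repeat the following step while $|\mathcal F|\ge2(\dim L+3)$.

For $z\in\mathbb R^{\mathcal F}$, set $\delta_x=z_x/\sqrt{p(x)}$ on $\mathcal F$ and $\delta_x=0$ elsewhere. Let $d=\sum_x\delta_x\phi_x$. Impose the linear conditions

$$\sum_x\delta_x=0,\qquad\sum_xz_x=0,\qquad d\perp L,\qquad d\perp\sum_x(w_x-\mu_x)\phi_x .$$

Their solution space has dimension at least $|\mathcal F|/2$. The positive semidefinite form $z\mapsto\|Pd\|^2$ has trace $|\mathcal F|$. Hence some solution with $\|z\|=1$ has $\|d\|^2=\|Pd\|^2\le2$.

Choose its sign so that $\langle z,\xi\rangle\ge0$. Replace $w$ by $w+h\delta$, where $h>0$ is the first time a free coordinate of $\xi$ reaches $0$ or $B/\ell$. The vector $w$ remains a probability vector, and $B(w)$ is unchanged. The error $E$ rises by at most $2h^2$, while $\sum_x\xi_x^2$ rises by at least $h^2$.

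Each step shrinks $\mathcal F$, so there are at most $n$ steps. The initially free coordinates stay at most $B/\ell$ and have sum at most $B$. Their squares therefore never sum to more than $B^2/\ell$. The total rise in $E$ is thus at most $2B^2/\ell$.

At the end, at most $2\dim L+5$ datasets are free. At most $\ell$ others have $\xi_x>0$. By linear independence, at most $\dim L$ have $p(x)=0$. ∎

### A.3 Proof of Theorem 1

By Lemma 4, $\dim L\le5k$. Lemma 6 bounds the support of the output by $15k+\ell+5\le20k+\ell$.

Fix a $k$-rule $\nu$. We split $B(\nu)$ at $p(x)=1/A$. For the large residuals, Cauchy–Schwarz and Lemma 5 give

$$\sum_{p(x)\ge1/A}\nu_x\sqrt{p(x)}\le\Big(A\sum_x\nu_xp(x)^2\Big)^{1/2}\le\sqrt{480\,AkE(\nu)/\alpha}.$$

For the small residuals, note that $p(x)\le v_K(x\mid T)$, because $L$ contains the anchor features. Lemmas 3 and 4 give

$$\sum_{p(x)<1/A}\nu_x\sqrt{p(x)}\le20A^{-1/4}\cdot2\sqrt W\le40\sqrt{320\,AkE(\nu)/\alpha},$$

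where we used $1/\lambda\le A^{3/2}/2$. Adding the two bounds,

$$B(\nu)^2\le6\cdot10^5\,AkE(\nu)/\alpha.\tag{7}$$

The vector $\nu$ is feasible in Step 3. By Lemma 6 and (7), the output satisfies

$$E(w)\le E(\nu)+\frac{2B(\nu)^2}{\ell}\le\Big(1+\frac{12\cdot10^5Ak}{\alpha\ell}\Big)E(\nu).$$

Now use $A\le2M^{2/3}$ and (2).

It remains to check the running time. Step 1 has $O(\log N_0)$ scales, and Steps 2 and 4 use a polynomial number of standard linear-algebra operations. We may assume $\ell\le n$, since otherwise $\mu$ is a valid output. Every $k$-rule omits a dataset of mass at least $1/n$, so (4) gives

$$E(\nu)\ge\frac{\lambda}{5n^2\sqrt{J_0+2}}.$$

It suffices to solve the convex program to additive accuracy $k/\ell$ times this bound, which takes polynomial time. The extra error is absorbed by taking $C=3\cdot10^6$. ∎

### A.4 Proof of Theorem 2

**The source problem.** A label-cover instance consists of finite sets $V,U$, alphabets $\Sigma,\Sigma'$, an explicitly listed rational distribution on pairs $(v,u)$ with $v$ uniform, and maps $\pi_{vu}:\Sigma\to\Sigma'$. The value of a labeling $\Lambda$ is $\mathbb P[\pi_{vu}(\Lambda(v))=\Lambda(u)]$.

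We use the following consequence of [16, 17]. *For every $\eta>0$ there are alphabets for which it is NP-hard to distinguish optimal value at least $1-\eta$ from optimal value at most $\eta$. This holds even if every $\pi_{vu}$ is onto and has fibers of equal size.*

To obtain this form, take Håstad's linear equations modulo two with three variables each. In the equation-versus-variable game, an equation is labeled by one of its four satisfying assignments, and every projection is two-to-one. The game has completeness arbitrarily close to one and soundness bounded away from one. Raz's parallel repetition theorem reduces the soundness to $\eta$, and repetition preserves equal fibers.

**The benchmark.** Let

$$t=\frac1{2A},\qquad\eta\le\min\Big(t^2,\frac1{256\beta^2}\Big),\qquad\mathcal D=V\times\Sigma,\qquad k=|V|.$$

Draw $u$, and then draw $v,v'$ independently given $u$. For $\sigma\in\mathbb R^{\mathcal D}$, let $\sigma_v\in\mathbb R^\Sigma$ be its block at $v$. Let $\pi_{vu}\sigma_v\in\mathbb R^{\Sigma'}$ be obtained by summing over fibers. With $h_{v_0}=\mathbb P(v'\ne v_0\mid v=v_0)$, define a symmetric matrix $G$ by

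$$\sigma^\top G\sigma=\frac k4\,\mathbb E\|\pi_{vu}\sigma_v-\pi_{v'u}\sigma_{v'}\|^2+\sum_v\Big(1-\frac{h_v}2\Big)\Big(\sum_i\sigma_{v,i}\Big)^2.\tag{8}$$

This matrix is rational and positive semidefinite. The first term contributes $h_v/2$ to each diagonal entry in block $v$, so $G$ has unit diagonal. An entry between distinct blocks $v_0,v_1$ has modulus at most $\frac12\mathbb P(v'=v_1\mid v=v_0)$. Since the fibers have equal size, subtracting $\mu$ from a vector does not change the first term of (8).

Set

$$\rho=(1-t)\mathbf 1\mathbf 1^\top+tG.$$

This is a correlation matrix with entries at least $1-2t\ge1/2$.

Expand $\kappa(1-t+tz)=\sum_jc_jz^j$. The coefficients are nonnegative and sum to one, and $c_1=t\kappa'(1-t)\ge t\kappa'(0)\ge t/2$. We also have $1-a(1-t)\le\sqrt t$, $b''\le1$ on $[0,1]$, and $\lambda\le3/M\le24t^{3/2}$. Therefore

$$\sum_{j\ge2}c_j=1-\kappa(1-t)-t\kappa'(1-t)\le\lambda\sqrt t+t^2\le25t^2.$$

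For $\sigma=w-\mu$,

$$E(w)=\sum_jc_j\,\sigma^\top G^{\circ j}\sigma\ge\frac t2\,\sigma^\top G\sigma.\tag{9}$$

**Completeness.** Suppose $\Lambda$ has value at least $1-\eta$. Let $\nu$ be uniform on the $k$ datasets $(v,\Lambda(v))$, and put $\sigma=\nu-\mu$. Every block of $\sigma$ sums to zero, so the $j=0$ term of (9) vanishes. The projected labels of $v$ and $v'$ disagree with probability at most $2\eta$, so $\sigma^\top G\sigma\le\eta/k$.

Each block of $\sigma$ has $\ell_1$-norm at most $2/k$. For $j\ge2$, the bounds on the entries of $G$ give

$$\sigma^\top G^{\circ j}\sigma\le\sum_{x,y}|\sigma_x||\sigma_y||G_{xy}|\le\frac4{k^2}\cdot k\cdot\frac32=\frac6k.$$

Hence

$$E(\nu)\le(\eta+150t^2)/k\le151t^2/k.\tag{10}$$

**Soundness.** Suppose every labeling has value at most $\eta$. We claim that every real vector $w$ with at most $\beta k$ nonzero entries satisfies

$$(w-\mu)^\top G(w-\mu)\ge\frac1{256\beta k}.\tag{11}$$

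Put $m_v=\sum_iw_{v,i}$ and $I_v=\{i:w_{v,i}\ne0\}$. If at least $k/8$ blocks have $m_v<1/(2k)$, the second term of (8) is at least $1/(64k)$, which proves (11).

Otherwise, call $v$ *good* if $m_v\ge1/(2k)$ and $|I_v|\le8\beta$. At least $3k/4$ blocks are good. Thus $v$ and $v'$ are both good with probability at least $1/2$.

Construct a random labeling as follows. Each $v$ takes a uniform label from $I_v$. Each $u$ independently draws $v'$ given $u$, picks a uniform element of $I_{v'}$, and takes its projection. Empty lists give arbitrary labels. The expected value of this labeling is at most $\eta$, so

$$\mathbb P\big[v,v'\text{ are good and }\pi_{vu}(I_v)\cap\pi_{v'u}(I_{v'})\ne\emptyset\big]\le(8\beta)^2\eta\le\tfrac14 .$$

With probability at least $1/4$, both blocks are therefore good and their projections have disjoint supports. Each projection then has sum at least $1/(2k)$ and at most $8\beta$ nonzero entries. By Cauchy–Schwarz, each has squared norm at least $1/(32\beta k^2)$. The first term of (8) is consequently at least

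$$\frac k4\cdot\frac14\cdot\frac1{16\beta k^2}=\frac1{256\beta k}.$$

This proves (11).

**Conclusion.** Run a $(\beta,\gamma)$-approximation and evaluate $(w-\mu)^\top G(w-\mu)$ on its output. In the first case, (9) and (10) bound this by $302\gamma t/k$. In the second case, (11) holds. These ranges are disjoint if $\beta\gamma<A/38656$, and in particular if $\beta\gamma\le M^{2/3}/40000$. The algorithm would therefore decide label cover.

For mean scores, the error is at least $t\,\sigma^\top G\sigma$, with equality when $\sigma$ sums to zero. The two cases give errors at most $t\eta/k$ and at least $t/(256\beta k)$. Since $\eta$ can be arbitrarily small, every constant pair $(\beta,\gamma)$ is excluded. ∎

### A.5 Euclidean specialization

For distinct points $(z_x)$ in any Euclidean space and a probability vector $w$, the energy distance is

$$\mathcal E(w)=-\sum_{x,y}(w_x-\mu_x)(w_y-\mu_y)\|z_x-z_y\|.$$

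**Corollary.** *For $\varepsilon\in(0,1)$, one can find in polynomial time a probability vector $w$ on $O(k/\varepsilon)$ points with*

$$\mathcal E(w)\le(1+\varepsilon)\min_{|S|=k}\mathcal E(\mathbf 1_S/k).$$

*The implied constant is absolute.*

*Proof.* Scale the diameter to one, and let $d$ be the least distance between points. Take $M=2$ and $\rho_{xy}=\exp(-\delta^2\|z_x-z_y\|^2/2)$ with $\delta\le1$, so that $\alpha=1$. Since $\arccos(e^{-s^2/2})=s+O(s^3)$, every probability vector satisfies

$$\tfrac\pi2E(w)=\delta\,\mathcal E(w)+O(n\delta^3)\,\|w-\mu\|^2.$$

Here $\Delta\ge\delta^2d^2/4$. By (4), $E(w)$ is at least an absolute constant times $\delta d\,\|w-\mu\|^2/\sqrt{\ln(2n)}$. Choose $\delta^2$ to be a sufficiently small absolute multiple of $\varepsilon d/n^2$. Then $\frac\pi2E$ and $\delta\mathcal E$ agree within a factor $1\pm\varepsilon/8$. Theorem 1 with $\ell=O(k/\varepsilon)$ completes the proof. ∎
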